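# THE PRICE OF SHARING ONE PROBING POLICY IN PROCESS EMPOWERMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Markovian environment, process empowerment is attained by a probing policy that reads only the current state and the timestep. That policy is nevertheless chosen anew for each start state. We ask how much empowerment survives when one policy must serve $2^L$ start states, each with at least $xL$ bits of empowerment at horizon $h$. For $x\le1$ and large $L$, the worst-case answer is $\Theta_h(x^h)L$ bits: the horizon becomes an exponent. As the horizon grows, the answer converges to $\max(x-1,0)L$, with exponentially fast collapse below the threshold $x=1$. Deterministic environments obey a different law: a fraction $1/h$ of the empowerment can always be kept asymptotically, and this constant is optimal as $x\to0$. The general guarantee follows from an information inequality for branching rollouts. The matching environments are modelled on a counter-current heat exchanger.

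## 1 INTRODUCTION

An agent without an external task can still prefer situations in which its actions matter. Empowerment turns this preference into a reward by assigning a channel capacity to each state (Klyubin et al., 2005). Its closed-loop form, process empowerment, is a maximum over probing policies that react to what they observe (Tiomkin et al., 2025).

Using this reward requires one optimisation per state. Anonymous (2027) makes these optimisations cheaper by showing that Markov probing policies suffice and by initialising each state with the policy of a predecessor. In most of the reported Minigrid settings, about one iteration then gives a useful approximation.

This success suggests going further. A Markov probing policy is a table indexed by timestep and current state, so the same table can be run from anywhere. Could one well-chosen table serve all start states? The reduction to Markov policies does not say, because it removes the dependence on every past state except the first.

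In this work, we determine the cost of removing that last dependence. Firstly, we merge the optimal policies of the individual states and prove that the result keeps at least $(x/5)^hL$ of their $xL$ bits when $x\le 1$. Secondly, we build environments in which no shared policy improves on the exponent $h$. These also give the exact long-horizon limit. Finally, we show that the collapse requires stochastic transitions, by finding the sharp guarantee for deterministic ones.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Background

An environment has finitely many states and actions and a Markov transition kernel $P$. We allow state-dependent action sets, which can be made equal by duplicating actions. The horizon is $h\ge2$, written $T+1$ by Anonymous (2027). Logarithms have base 2, and $y_+=\max(y,0)$.

A *policy* will mean a set of Markov probing policies $\pi=\{\pi_t(a\mid s)\}_{t=0}^{h-1}$. With $c(s,a)=H(P(\cdot\mid s,a))$, the information it attains from $s$ is

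$$I^\pi(s)=I[S_h;A_0^{h-1},S_1^{h-1}\mid S_0=s]=H(S_h\mid s)-\mathbb E[c(S_{h-1},A_{h-1})\mid s].$$

Process empowerment $\mathcal E(s)$ is defined by maximising this quantity over history-dependent policies. Proposition 1 of Anonymous (2027) states that Markov policies reach the same maximum, so $\mathcal E(s)=\max_\pi I^\pi(s)$.

The information that a shared policy can guarantee is

$$G_h(E,L)=\inf\ \max_\pi\ \min_{s\in\mathcal K}I^\pi(s).$$

The infimum runs over all environments and all nonempty sets $\mathcal K$ of at most $2^L$ states with $\mathcal E(s)\ge E$ on $\mathcal K$. We study the normalised guarantee

$$F_h(x)=\limsup_{L\to\infty}\frac{G_h(xL,L)}{L},\qquad x>0.$$

Restricting to deterministic environments defines $F_h^{\rm det}$. If sharing were free, both would equal $x$. All our lower bounds also hold for the limit inferior.

### 2.2 Related Work

The closest work is the warm start of Anonymous (2027), which is evaluated empirically. That paper identifies one obstacle to reuse, a "magic portal" lying just beyond the predecessor's horizon. Neural estimators also share computation between states, but can take the start state as an input (Mohamed & Rezende, 2015). Ji et al. (2026) explicitly condition their skills on both the start state and the current state. Entropy objectives, and the role of memory in them, have been studied for a given initial distribution (Hazan et al., 2019; Mutti et al., 2022; Akshay et al., 2026). These works do not bound the loss from sharing a probing policy.

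Several tools below are borrowed. The merged policy is the classical construction of Derman & Strauch (1966). Adding conditionally independent copies to prove entropy inequalities is due to Zhang & Yeung (1998), and was iterated by Matúš (2007) and Dougherty et al. (2011). Our stochastic environments follow the piecewise heat exchange analysed by Mishchenko & Pshenichka (2017). They use small-bias noise (Naor & Naor, 1993) in the manner of an expander walk (Ajtai et al., 1987). The deterministic results use random sampling of reachable sets, as in Cohen (1997), and the set designs of Nisan & Wigderson (1994).

## 3 SHARED PROBING POLICIES

This section gives a guarantee for every environment, then environments that limit it, and finally the deterministic case. Section 4 assembles the bounds.

### 3.1 Merging optimal probing policies

**Proposition 1 (Guarantees for a shared policy).** *Let $\mathcal K$ be a set of at most $2^L$ states in any environment. Some policy satisfies, for all $s\in\mathcal K$,*

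$$\mathcal E(s)\le L+I^\pi(s).\tag{1}$$

*For every integer $B\ge h$, some policy satisfies, for all $s\in\mathcal K$,*

$$B\,\mathcal E(s)\le(h-1)L+I^\pi(s)\sum_{i=1}^h\binom Bi.\tag{2}$$

*Proof.* We first prove both inequalities on average under an arbitrary distribution $w$ on $\mathcal K$. A fixed point then removes the average.

**Merging.** Fix an optimal policy $\pi^s$ for each $s\in\mathcal K$. The *private process* draws $S_0\sim w$ and runs $\pi^{S_0}$. In this process, set

$$\bar\pi_t(a\mid s)=\Pr[A_t=a\mid S_t=s],$$

taking $\bar\pi_t$ uniform at unvisited states. The *merged process* draws $S_0\sim w$ and runs $\bar\pi$.

By induction, the two processes give the same law to each $(S_t,A_t)$ and to $S_h$. They also give the same law to $(S_0,S_1)$. Let $\bar c$ be their common mean of $c(S_{h-1},A_{h-1})$. Let $\bar{\mathcal E}$ and $\bar I$ be the $w$-averages of $\mathcal E$ and $I^{\bar\pi}$. Then

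$$\bar I\ge H(S_h)-L-\bar c\ge\bar{\mathcal E}-L,$$

which is the average form of (1).

**Branching rollouts.** For $1\le t\le h$, define random lists $Z_t^b(s)$ of final states as follows.

- The list $Z_t^0(s)$ is empty, and $Z_h^b(s)=(s)$ for $b\ge1$.
- For $t<h$ and $b\ge1$, the list $Z_t^b(s)$ extends $Z_t^{b-1}(s)$ by an independent branch. The branch takes one step $s\to s'$ under $\bar\pi_t$ and returns a fresh sample of $Z_{t+1}^b(s')$.

The lengths satisfy $n_t^b=n_t^{b-1}+n_{t+1}^b$, so $n_t^b=\binom{b-1+h-t}{h-t}$ for $b\ge1$.

Attach these lists to the private process by setting $Z_t^b=Z_t^b(S_t)$, with fresh randomness for each $t$. Define

$$u_t^b=H(Z_t^b\mid S_0)-n_t^b\bar c,\qquad v_t^b=H(Z_t^b)-n_t^b\bar c.$$

Thus $u_h^b=\bar{\mathcal E}$ for $b\ge1$, and $u_t^0=v_t^0=0$.

Attaching a list to the merged process instead changes neither the law of $Z_t^b$ nor that of $(S_0,Z_1^b)$. Each entry, jointly with $S_0$, is then distributed as the endpoint of a merged rollout. Subadditivity of entropy therefore gives

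$$u_1^b\le n_1^b\bar I,\qquad v_t^b\le L+n_t^b\bar I.\tag{3}$$

**One step.** Fix $1\le t<h$ and $b\ge1$, and write $Z=Z_t^{b-1}$ and $W=Z_{t+1}^b$. Given $S_t$, the private process moves according to $\bar\pi_t$, and $Z$ is independent of $(S_0,W)$. Hence $(Z,W)$ has the law of $Z_t^b$, and

$$H(W\mid Z,S_0)\le H(W\mid Z)=H(Z_t^b)-H(Z_t^{b-1}).$$

Moreover,

$$H(Z\mid W,S_0)\ge H(Z\mid S_t)\ge n_t^{b-1}\bar c.$$

For the last inequality, condition on all states and actions up to time $h-1$ in the rollouts that generate $Z$. The entries are then outcomes of independent transitions, each with mean entropy $\bar c$.

Substituting both bounds into

$$H(W\mid S_0)=H(Z\mid S_0)+H(W\mid Z,S_0)-H(Z\mid W,S_0)$$

and subtracting $n_{t+1}^b\bar c$ yields

$$u_{t+1}^b\le u_t^{b-1}+v_t^b-v_t^{b-1}.$$

**Telescoping.** Put $U_t^m=\sum_{b=1}^m u_t^b$. Summing over $b$ and using (3),

$$U_{t+1}^m\le U_t^{m-1}+L+n_t^m\bar I.$$

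Apply this with $(t,m)=(h-i,B-i+1)$ for $i=1,\dots,h-1$. In that application $n_t^m=\binom Bi$. The chain begins at $U_h^B=B\bar{\mathcal E}$ and ends at

$$U_1^{B-h+1}\le\bar I\sum_{b=1}^{B-h+1}\binom{b+h-2}{h-1}=\bar I\binom Bh.$$

This proves the average form of (2).

**From the average to every state.** Fix one of the inequalities. Let $\psi_s(w)$ be its right side minus its left side at $s$, under the policy merged with $w$. We have shown that $\langle w,\psi(w)\rangle\ge0$ for every $w$.

The function $\psi$ is bounded. For small $\epsilon>0$, it is continuous on the set $\Delta_\epsilon$ of distributions with all weights at least $\epsilon$, since these distributions all visit the same pairs $(t,s)$. The correspondence

$$w\mapsto\arg\min_{w'\in\Delta_\epsilon}\langle w',\psi(w)\rangle$$

has nonempty convex values and a closed graph, so Kakutani's theorem gives it a fixed point. At that point,

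$$0\le\langle w,\psi(w)\rangle\le\min_s\psi_s(w)+O(\epsilon).$$

Let $\epsilon\to0$ and take a limit point of the resulting policies. Continuity of $I^\pi(s)$ in $\pi$ completes the proof. □

### 3.2 Environments that resist sharing

We now mix random words with words fixed by the start state. A policy designed for that start recognises the fixed words and steers the random ones to the output. A shared policy cannot tell them apart. It could still try to hold on to one word throughout, for example the one with the smallest hash. A small amount of noise will rule out every strategy of this kind.

**Proposition 2 (The exchanger).** *Fix integers $p,d\ge1$ and $k\ge0$, and let $h=p+d$. Let $X$ count the failures before the $d$-th success in independent trials with success probability $q=1/(k+1)$. For every large $\ell$ there is an environment with a set $\mathcal K$ of $2^{dk\ell}$ states such that*

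$$\mathcal E(s)\ge p\ell-O(\log\ell)\quad\text{for all }s\in\mathcal K,$$

*while every policy satisfies*

$$\frac1{|\mathcal K|}\sum_{s\in\mathcal K}I^\pi(s)\le\ell\,\mathbb E(p-X)_++O(\log\ell).$$

*The implied constants depend only on $p,d,k$.*

*Proof.* We describe the environment, bound its empowerment, and then analyse an arbitrary shared policy.

**The environment.** There are $n=p+dk$ cells, divided into $p$ *carriers* and $d$ *baths* of $k$ cells each. Every cell holds a word in $\Sigma=\mathbb F_2^\ell$. In round $t\in\{1,\dots,h-1\}$, carrier $i$ *meets* bath $j$ if $i+j-1=t$. The meetings of a round involve disjoint sets of cells. Let $\Gamma_t$ be the group that permutes cells arbitrarily within each meeting and fixes all other cells.

Let $\xi$ be uniform on a multiset of $O(\ell^3)$ vectors in $\Sigma^n=\mathbb F_2^{n\ell}$, chosen so that

$$|\mathbb E(-1)^{\langle\alpha,\xi\rangle}|\le1/\ell\quad\text{for all }\alpha\ne0.$$

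A random multiset has this property with positive probability, by Hoeffding's inequality and a union bound. Write $\mathcal Nf(y)=\mathbb Ef(y+\xi)$, and let $\bar f$ be the mean of $f$ under the uniform measure. With norms under that measure, Parseval's identity gives

$$\|\mathcal Nf-\bar f\|_2\le\|f\|_2/\ell.\tag{4}$$

A start state lists the bath contents and has one action. The environment fills the carriers with independent uniform words, producing $y_0\in\Sigma^n$. Round $t$ proceeds as follows.

1. The environment draws a fresh copy $\xi_t$ of $\xi$ and a uniform $\rho_t\in\Gamma_t$. The state becomes $S_t=(t,z_t)$, where $z_t=\rho_t(y_{t-1}+\xi_t)$.
2. The agent chooses $\sigma_t\in\Gamma_t$, producing $y_t=\sigma_tz_t$.

The final state $S_h$ is the carrier part of $y_{h-1}$, and is absorbing. The last transition is deterministic, so $I^\pi(s)=H(S_h\mid s)$.

View each initial word as a token moved by the permutations. Its current value is its initial value plus an element of $D$, where $D$ is the set of sums of at most $h$ words occurring in the noise vectors. Note that $|D|=\ell^{O(1)}$.

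**Empowerment is large.** Fix $s$, and let $\Phi$ consist of its bath words plus elements of $D$. Except with probability $\ell^{O(1)}2^{-\ell}$, no initial carrier word lies in $\Phi+D$. On this event, the carrier tokens are at all times exactly the tokens with values outside $\Phi$.

Consider the policy that, in each meeting, moves a word outside $\Phi$ into the carrier whenever there is one. On the good event, each carrier keeps its own token. Conditional on that event, every final state has probability at most $2|D|^p2^{-p\ell}$. Hence $\mathcal E(s)\ge p\ell-O(\log\ell)$.

**A shared policy cannot undo the shuffles.** Fix $\pi$ and draw $S_0$ uniformly, so that $y_0$ is uniform. Let $\tau_t=\sigma_t\rho_t$ be the net permutation of round $t$. For a fixed sequence $g_t\in\Gamma_t$, define

$$f_t(y)=2^{n\ell}\Pr[\tau_1=g_1,\dots,\tau_t=g_t,\ y_t=y].$$

Then $f_0=1$. If $\tau_t=g_t$, $y_t=y$ and $\sigma_t=\sigma$, then $\rho_t=\sigma^{-1}g_t$ and $z_t=\sigma^{-1}y$. Summing over $\sigma$ gives

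$$f_t(y)=\phi_t(y)\,(\mathcal Nf_{t-1})(g_t^{-1}y),\qquad \phi_t(y)=\frac1{|\Gamma_t|}\sum_{\sigma\in\Gamma_t}\pi_t(\sigma\mid\sigma^{-1}y).$$

The function $\phi_t$ takes values in $[0,1]$ and has mean $1/|\Gamma_t|$. Thus $0\le f_t\le1$, and (4) implies

$$\left|\bar f_t-\bar f_{t-1}/|\Gamma_t|\right|\le1/\ell.$$

The number of sequences $(g_t)$ does not depend on $\ell$. Consequently $\tau=(\tau_1,\dots,\tau_{h-1})$ is within total variation distance $O(1/\ell)$ of a sequence of independent uniform permutations.

**Few random words reach the output.** Let $V$ count the carrier tokens that finish in carriers. It is a function of $\tau$. Given $S_0$, $\tau$ and all the noise, the final state has at most $2^{V\ell}$ possible values. The permutations and the noise have total entropy $O(\log\ell)$, so

$$H(S_h\mid S_0)\le\ell\,\mathbb EV+O(\log\ell).$$

It remains to compute $\mathbb EV$ for independent uniform permutations, which changes it by only $O(1/\ell)$. The token of carrier $i$ first takes part in meeting $(i,1)$. At meeting $(i',j)$, it lands in the carrier with probability $q$ and proceeds to $(i',j+1)$. Otherwise it lands in the bath and proceeds to $(i'+1,j)$.

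It therefore finishes in a carrier exactly when it collects $d$ successes with at most $p-i$ failures. Summing over tokens gives $\sum_{i=1}^p\Pr[X\le p-i]=\mathbb E(p-X)_+$. □

### 3.3 Deterministic environments

With deterministic transitions, $I^\pi(s)=H(S_h\mid s)$, and $\mathcal E(s)$ is the logarithm of the number of states reachable in exactly $h$ steps.

**Proposition 3 (A fraction $1/h$ can be kept).** *For every $x>0$, $F_h^{\rm det}(x)\ge x/h$.*

*Proof.* We build a deterministic routing that keeps many paths apart, and then randomise at a single step. Constants may depend on $h$ and $x$.

Let $E=xL$, and unroll the environment into a layered graph with nodes $(t,s)$. For each start, keep paths to $\lceil2^E\rceil$ distinct final nodes, and delete everything that was not kept. The remaining graph has at most $N=(h+1)2^L\lceil2^E\rceil$ nodes. Let $R(v)$ be the set of final nodes reachable from $v$ in this graph.

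Put $\Lambda=20\log N=O(L)$. By Chernoff's bounds, a sum of independent indicators with mean $\mu$ lies in

$$[\mu/2-\Lambda,\ 2\mu+\Lambda]\tag{5}$$

except with probability at most $2e^{-\Lambda/4}\le2N^{-7}$.

For $j=0,\dots,\lceil\log N\rceil$, sample a set $Y_j$ by including each final node independently with probability $2^{-j}$. Fix an outcome in which every $|Y_j\cap R(u)|$ obeys (5). Give each node $u$ the list

$$\mathcal L(u)=\bigcup_{j:\,2^j\ge|R(u)|}(Y_j\cap R(u)).$$

Its size is at most $(\log N+2)(\Lambda+2)\le\Lambda^2$.

For each non-final $u$ and each $y\in R(u)$, fix a child $\mathrm{next}(u,y)$ that can reach $y$. Every non-final node independently picks a uniform $y$ from its list and sets $f(u)=\mathrm{next}(u,y)$. If the list is empty, it picks any child. Let $\delta(v)$ count the final nodes obtainable by moving to a child of $v$ and then following $f$.

Fix a non-final $v$. Let $M$ be the largest size of $R$ among its children, and put $r(v)=|R(v)|/M$ and $j=\lceil\log M\rceil$. There are at least $r(v)/4-\Lambda$ targets $y\in Y_j\cap R(v)$. For each, take the path obtained by iterating $\mathrm{next}(\cdot,y)$ from $v$, with $v$ omitted.

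Every node $u$ on this path has $|R(u)|\le2^j$, so $y\in\mathcal L(u)$. Each node therefore lies on at most $\Lambda^2$ of the paths, and we can greedily select at least $(r(v)/4-\Lambda)/(h\Lambda^2)$ disjoint ones. The routing $f$ follows each with probability at least $\Lambda^{-2h}$, independently. By (5) and a union bound, some $f$ satisfies

$$\delta(v)\ge\frac{r(v)/4-\Lambda}{2h\Lambda^{2h+2}}-\Lambda\quad\text{for all non-final }v.$$

Call $v$ *rich* if $r(v)\ge2^{E/h}$. For large $L$, every rich node has $\log\delta(v)\ge E/h-O(\log L)$. Every start is rich or has a rich descendant. Indeed, along the path that always takes a child with largest $R$, the $h$ values of $r$ multiply to at least $2^E$.

The shared policy has three rules.

- A node with a rich proper descendant moves deterministically towards one.
- A rich node with no rich proper descendant chooses uniformly among $\delta(v)$ children whose endpoints under $f$ are distinct.
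- Every other node follows $f$.

From each start, this policy reaches a node $v$ of the second kind and produces entropy $\log\delta(v)$. □

**Proposition 4 (The fraction $1/h$ is optimal).** *Let $0<\epsilon<1$ and $C=h(\lceil4^{1/\epsilon}\rceil+1)$. If $x<1/C$, then $F_h^{\rm det}(x)\le(1/h+\epsilon)x$.*

*Proof.* The agent will pass a word through a stack of tables, each of which hides where the word was written.

Let $a=\lceil xL/h\rceil$, $E=ha$ and $m=\lceil4^{1/\epsilon}\rceil E$. There are $2^E$ sets $J_1,J_2,\ldots\subseteq[m]$ of size $E$ whose pairwise intersections have size at most $\epsilon E$. To see this, note that a random $E$-set violates the condition with a given set with probability at most $2^E(E/m)^{\epsilon E}\le2^{-E}$. Greedy selection therefore succeeds.

**The environment.** Words lie in $\{0,1\}^E$. Level $i\in\{1,\dots,h-1\}$ has a table $\omega_i\in\{0,1\}^m$ with $2^{ia}$ overlapping slots, where slot $j$ is the restriction to $J_j$. It also has a pointer $j_i$ to one of these slots. Write $\kappa_i$ for the tables and pointers of levels $1,\dots,i$. The start states are all possible values of $\kappa_{h-1}$, so $\log|\mathcal K|\le CE\le L$ for large $L$.

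*Handing a word to level $i$* overwrites slot $j_i$ with that word. The resulting state consists of $i$, the modified table and $\kappa_{i-1}$. It does not record $j_i$. The agent then chooses a slot, whose content is handed to level $i-1$.

The first action hands any chosen word to level $h-1$. The word handed to level 0 is the absorbing final state. Following the pointers delivers any word, so every start has empowerment $E$.

**Few words are delivered.** Fix a policy and draw the start uniformly. Given $\kappa_i$, let $g_i(z)$ be the probability that the agent follows all remaining pointers after $z$ is handed to level $i$. Set $g_0=1$.

If $z$ is uniform and independent of $\kappa_i$, the modified table is uniform whatever $j_i$ and $\kappa_{i-1}$ are. The state is then independent of $j_i$, so

$$\mathbb Eg_i(z)\le2^{-ia}.\tag{6}$$

Let $Q_h$ contain all words. For $1\le i<h$, let $Q_i$ contain the words obtained from a slot $j\ne j_i$ of $\omega_i$ by flipping some of the bits in $J_j\cap J_{j_i}$. Given $j_i$, there are at most $2^{ia+\epsilon E}$ choices of slot and flips. Each choice gives a uniform word independent of $\kappa_{i-1}$. By (6), the function

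$$\nu(y)=\sum_{i=1}^h\mathbf1[y\in Q_i]\,g_{i-1}(y)$$

has expected total mass at most $h2^{a+\epsilon E}$. Fix a start for which its mass is at most this value.

In a rollout, let $i$ be the lowest level at which the agent misses the pointer, with $i=h$ if it misses none. The word handed to level $i-1$ belongs to $Q_i$ and becomes the final state. Thus

$$\Pr[S_h=y]=\sum_{i=1}^h\mu_i(y)g_{i-1}(y).$$

Here $\mu_h$ is the law of the first action, and for $i<h$, $\mu_i(y)$ is the probability of missing at level $i$ and handing down $y$. Each $\mu_i$ is supported on $Q_i$ and has mass at most 1.

The set $Y=\{y:\nu(y)\ge1/(hE)\}$ therefore satisfies $\Pr[S_h\notin Y]\le1/E$ and $|Y|\le h^2E\,2^{a+\epsilon E}$. Conditioning on whether $S_h\in Y$ gives

$$H(S_h)\le2+\log|Y|\le(1/h+\epsilon)E+\log(4h^2E).$$

Divide by $L$ and let $L\to\infty$. □

## 4 RESULTS

**Theorem 5 (The price of sharing).** *Let $h\ge2$.*

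**(a) Fixed horizon.** *For $0<x\le1$,*

$$(x/5)^h\le F_h(x)\le(h-1)^{h-1}x^h.$$

*For $x\le1/4$, also $F_h(x)\le(4x\log(1/x))^h$.*

**(b) Long horizon.** *For every $x>0$,*

$$(x-1)_+\le F_h(x)\le(x-1)_++O_x(h^{-1/2}).$$

*For $x<1$, $F_h(x)=2^{-\Theta_x(h)}$ as $h\to\infty$.*

**(c) Deterministic transitions.** *For every $x>0$, $F_h^{\rm det}(x)\ge x/h$, and*

$$\lim_{x\to0}F_h^{\rm det}(x)/x=1/h.$$

*Proof.* Part (c) follows from Propositions 3 and 4. The first lower bound in (b) follows from (1).

For the lower bound in (a), use (2) with $B=\lceil h/x\rceil$. Then $Bx-(h-1)\ge1$ and $B/h\le3/(2x)$, so

$$\sum_{i=1}^h\binom Bi\le(eB/h)^h\le(5/x)^h.$$

This gives $G_h(xL,L)\ge(x/5)^hL$ for every $L$.

For the upper bounds, take $p+d=h$ and any $k\ge0$ with $xdk<p$. In Proposition 2, choose $\ell=(1+o(1))xL/p$ so that every start has empowerment at least $xL$. Then $dk\ell\le L$ for large $L$, and

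$$F_h(x)\le\frac xp\,\mathbb E(p-X)_+\le x\Pr[\mathrm{Bin}(h-1,q)\ge d].\tag{7}$$

The largest admissible $k$ has $q\le xd/p$. A union bound then gives

$$F_h(x)\le\binom{h-1}{d}(d/p)^d\,x^{d+1}.$$

Taking $p=1$ proves the first upper bound in (a). For the second, put $\lambda=\log(1/x)\ge2$ and $p=\lceil h/\lambda\rceil\le h-1$. The first two factors are at most $2^h$ and $\lambda^h$. The third is $x^h2^{\lambda(p-1)}\le(2x)^h$.

For (b), take $k=1$ and $p=\lfloor hx/(1+x)\rfloor+1$, which is admissible for large $h$. Now $X$ has mean $d$ and variance $2d$, so (7) gives

$$F_h(x)\le\frac xp\left((p-d)_++\sqrt{2d}\right)=(x-1)_++O_x(h^{-1/2}).$$

If $x<1$, then $d/h\to1/(1+x)>1/2$, and Hoeffding's inequality makes the last term of (7) exponentially small. Part (a) supplies the exponential lower bound. □

## 5 DISCUSSION

The results compare two amounts of information: the empowerment of a state, and the $L$ bits needed to name it among the states sharing the policy. The elementary bound (1) says that sharing costs at most those $L$ bits. Theorem 5 shows that a bounded horizon protects a positive fraction even when (1) is vacuous, and that this protection disappears as the horizon grows.

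The same power law governs one policy for an entire environment with state space $\mathcal S$. Proposition 1 applies with $\mathcal K=\mathcal S$, and the exchangers used in Theorem 5 have $\log|\mathcal S|\le(1+x+o(1))L$.

The exchanger also gives an obstacle to warm starting that differs from the magic portal. Add one predecessor with an action leading to each start state. Any table inherited from it, after time shifts, smoothing or uniform completion, is a shared policy and obeys Proposition 2. This holds even if the predecessor is solved with a longer horizon. A portal matters most at short horizons, whereas this loss becomes most severe at long ones. The statement concerns the initial value only, and does not bound the number of later iterations.

There are limitations. The hard environments are large and artificial, so the bounds need not describe Minigrid. The exchanger uses the fact that process empowerment treats intermediate states as channel inputs, and we make no claim for skill-based definitions. Finally, the leading constant in $\Theta_h(x^h)$ remains open, as does the need for the factor $\log(1/x)$ in the bound that is uniform in $h$.

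## 6 CONCLUSION

A probing policy can forget its history at no cost, provided it was designed for its start state. We have quantified the cost of dropping that condition:

- At a fixed horizon, one policy can guarantee $\Theta_h(x^h)L$ of the $xL$ available bits for $x\le1$, and in general no more.
- At long horizons, the guarantee converges to $(x-1)_+L$, with a threshold where empowerment equals the logarithm of the number of start states.
- In deterministic environments, a fraction $1/h$ survives, and this constant is sharp as $x\to0$.
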